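# How Smooth Must a Learner Be? A Phase Transition in Black Box Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smooth transition model of [Cicalese et al., ICML 2020]. A Teacher faces a Learner whose hypothesis class is unknown, and who always moves to a consistent hypothesis that is within a factor $1+\alpha$ of being the nearest one. Suppose the class has $n$ hypotheses, the target has a teaching set of size $k$, and the first hypothesis makes $D$ errors. For fixed $\alpha<1/2$, it was known that $O(k\log n\log D)$ examples suffice. We ask whether the teaching set matters for such a Learner at all.

We determine the optimal number of examples for every $\alpha\ge0$. When $n$ and $D$ are not too small it is $\Theta(\Phi\log n\log D)$, where $\Phi=\min\{1/(1-\alpha),\,k/\ln(k+1)\}^2$ for $\alpha\le1$ and $\Phi=\sqrt k\,e^{\sqrt{2k\ln\alpha}}$ for $\alpha>1$. Thus the teaching set is irrelevant for fixed $\alpha<1$, its effect is nearly quadratic at $\alpha=1$, and it is superpolynomial beyond. A single algorithm, run with different rate schedules, attains all the upper bounds without knowing $n$. The lower bounds are unconditional and hold for randomized Teachers.

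## 1 Introduction

In machine teaching, a Teacher selects labelled examples that lead a Learner to a target hypothesis. The classical measure of difficulty is the size of the smallest teaching set, a set of examples that rules out every other hypothesis [9]. This remains the benchmark when the Learner is a black box. A Teacher that only observes the Learner's successive hypotheses can come within a factor $O(\log m\log n)$ of it, where $m$ is the number of available examples and $n$ is the number of hypotheses [6, 5].

Cicalese, Filho, Laber and Molinaro [5] considered black box Learners that change their predictions reluctantly: each new hypothesis is a $(1+\alpha)$-approximately nearest consistent one in Hamming distance. For $\alpha<1/2$ they replaced $m$, in the factor above, by the number of errors of the first hypothesis. Their bound does not depend on the size of the domain, but it is still proportional to the size of the teaching set.

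A smooth Learner, however, may reach the target while many wrong hypotheses are still consistent. So why should the Teacher pay for a teaching set? And if the Learner is less smooth, is there still a bound that is independent of the domain? We answer both questions with matching upper and lower bounds.

### 1.1 Notation and Model

The Teacher knows a finite set $\mathcal X$ of examples and a target $h^*:\mathcal X\to\mathcal Y$. The Learner has a class $\mathcal H\ni h^*$ that is hidden from the Teacher. Let $d(h,h')$ be the number of examples on which $h$ and $h'$ disagree, and let $wrong(h)$ be the set on which $h$ disagrees with $h^*$. A *teaching set* meets $wrong(h)$ for every $h\in\mathcal H\setminus\{h^*\}$, and $\mathcal{TS}$ is the smallest size of such a set.

In round $t=1,2,\dots$ the Learner shows a hypothesis $h_t$, and the Teacher replies with a batch of correctly labelled examples. Let $\mathcal H_{t+1}$ be the set of hypotheses consistent with the first $t$ batches. The Learner is *$\alpha$-smooth* if $h_{t+1}\in\mathcal H_{t+1}$ and
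$$d(h_{t+1},h_t)\le(1+\alpha)\min_{h\in\mathcal H_{t+1}}d(h,h_t).$$
Subject to this, its choice may depend arbitrarily on the past. This is the model of [5, Section 3.1], with any $\alpha\ge0$ allowed. The *cost* is the number of examples sent before the Learner shows $h^*$, and is infinite if it never does. We write $err_1=|wrong(h_1)|$.

For integers $k\ge1$ and $n,D\ge3$, let $\mathrm{cost}_\alpha(k,n,D)$ be the best worst-case expected cost of a randomized Teacher. The worst case is over all domains, all classes with $|\mathcal H|\le n$ and $\mathcal{TS}\le k$, and all $\alpha$-smooth Learners with $err_1\le D$.

### 1.2 Contributions and Related Work

Reading $1/0$ as $\infty$, define
$$\Phi_\alpha(k)=\begin{cases}\min\left\{\dfrac1{1-\alpha},\ \dfrac{k}{\ln(k+1)}\right\}^2&\text{if }0\le\alpha\le1,\\[2ex] \sqrt k\cdot\exp\left(\sqrt{2k\ln\alpha}\right)&\text{if }\alpha>1.\end{cases}$$

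**Theorem 1.** *There is a constant $C$ such that, whenever $\min\{n,D\}\ge(\Phi_\alpha(k)\ln n\ln D)^C$,*
$$\mathrm{cost}_\alpha(k,n,D)=\Theta\big(\Phi_\alpha(k)\log n\log D\big).$$
*For $\alpha\le1$, both $C$ and the implied constants are absolute. For $\alpha>1$ they depend only on $\alpha$.*

Some restriction on $n$ and $D$ is unavoidable. For example, $n-1$ examples always suffice. The upper bounds in Section 2 are stated without any restriction.

The best previous bound that we know of is $O(\frac{k}{1-2\alpha}\log n\log D)$, for $\alpha<1/2$ and known $n$. When $n$ is unknown, $\log D$ becomes $\log D+\log\log n$ [5, Theorems 5 and 6]. Our algorithm (Theorem 2) removes both the factor $k$ and the $\log\log n$ term, for every fixed $\alpha<1$. For $\alpha\ge1/2$ we know of no earlier bound with logarithmic dependence on $n$ and no dependence on $|\mathcal X|$.

Near and above the threshold, our optimal Teacher is given $k$. We also give a Teacher that is told no parameter at all (Theorem 3). It loses a factor $O(\log^2(2\Phi_\alpha(k)))$ for $\alpha\le1$ and at most a factor of order $\Phi_\alpha(k)$ for $\alpha>1$.

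The lower bounds (Theorems 4–6) use binary labels and deterministic Learners. Theorems 5 and 6 use very large domains. This is necessary whenever $\Phi_\alpha(k)$ is much larger than $k$, because the bound $O(k\log|\mathcal X|\log n)$ of [6, 5] applies to every Learner.

Like the Teachers of [6, 5], ours descends from the online set cover algorithm of [1], and its additive weight update is of the kind used in [3]. The elimination of heavy hypotheses in Lemma 1 is a variant of [5, Lemma 2] and [7, Lemma 4]. Sampling from the current error region also drives the analysis of monotone learning rules [10] and of learning from random counterexamples [2]. What is new is that the update rate controls two things at once: how fast the Teacher finds a teaching set, and how fast the Learner's error can grow.

Learners with local preferences were studied in [4, 13], with a Teacher that knows the class. For randomized online set cover, Korman [11] proved a computational lower bound, which [5] transferred to worst-case Learners. Doron-Arad and Naor [8] and Levin [12] recently gave unconditional bounds, the latter of order $\log m\log n/(\log\log m+\log\log n)$. The halving levels in our basic gadget are in the spirit of the tree constructions of [11, 12]. Those results concern oblivious request sequences with no smoothness constraint, whereas our Learners are adaptive and smooth.

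## 2 Teaching with Smooth Learners

Write $E_t=wrong(h_t)$. The target is always consistent, so $d(h_{t+1},h_t)\le(1+\alpha)|E_t|$. The two hypotheses disagree on the symmetric difference of $E_t$ and $E_{t+1}$. Hence, as in [5, Lemma 4],
$$|E_{t+1}|\le\alpha|E_t|+2|E_t\cap E_{t+1}|.\tag{1}$$

Our algorithm $\mathcal A_{\rm rate}$ (Figure 1) takes a schedule of rates $R_t\ge1$. Informally, a round at rate $R$ costs $R\log n$ examples. In return, the Learner's error grows by a factor of at most $\alpha+2/R$, and the weight of some member of an optimal teaching set grows by a factor of at least $R$. The variable $\kappa_t$ is a running estimate of $\ln n$. For a set $E$ we write $W^t(E)=\sum_{x\in E}W^t_x$.

> **Algorithm $\mathcal A_{\rm rate}$**
>
> **Input:** examples $\mathcal X$, rates $R_1,R_2,\ldots\ge1$
>
> 1. Set $\kappa_0=1$ and $W^0_x=0$ for all $x$.
> 2. For each round $t=1,2,\dots$:
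>    - Receive $h_t$. If $E_t=\emptyset$, stop.
>    - **(Estimate)** Set $\kappa_t=\max\{\kappa_{t-1},W^{t-1}(E_t)\}$.
>    - **(Weights)** For $x\in E_t$ set $W_x^t=R_t\,(W_x^{t-1}+\kappa_t/|E_t|)$. Keep all other weights.
>    - **(Sampling)** Send each $x\in E_t$ independently with probability $\min\{1,W^t_x\}$.

*Figure 1: Teacher's algorithm for smooth Learners.*

**Theorem 2.** *Consider an $\alpha$-smooth Learner with $|\mathcal H|\le n$, $\mathcal{TS}\le k$ and $err_1\le D$. There are schedules, independent of $n$, for which $\mathcal A_{\rm rate}$ has expected cost*

*(a) $O\big((1-\alpha)^{-2}\log n\log D\big)$ if $\alpha<1$, where the schedule depends only on $\alpha$;*

*(b) $O\big((k/\ln(k+1))^2\log n\log(kD)\big)$ if $\alpha\le1$;*

*(c) $O_\alpha\big(\sqrt k\,e^{\sqrt{2k\ln\alpha}}\log n\,(\log D+\sqrt k)\big)$ if $\alpha>1$.*

### 2.1 Analysis for a General Schedule

We first bound the cost of a round.

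**Lemma 1.** *Let $\kappa^*=\sup_t\kappa_t$. Then $\mathbb E\kappa^*\le2+\ln n$, and the expected number of examples sent in round $t$ is at most $2R_t(2+\ln n)$.*

*Proof.* Let $Z_t=\sum_{h\in\mathcal H_{t+1}}\exp(W^t(wrong(h)))$, frozen once the algorithm stops. Given the history up to and including $h_t$, a hypothesis $h\in\mathcal H_t$ survives round $t$ with probability at most
$$\exp\big(-W^t(E_t\cap wrong(h))\big)\le\exp\big(W^{t-1}(wrong(h))-W^t(wrong(h))\big).$$
So $Z_t$ is a nonnegative supermartingale with $Z_0\le n$. The maximal inequality gives $\Pr(\sup_tZ_t\ge ne^u)\le e^{-u}$ for $u\ge0$.

Since $h_t\in\mathcal H_t$, we have $W^{t-1}(E_t)\le\ln Z_{t-1}$. Thus $\kappa^*\le\max\{1,\ln\sup_tZ_t\}$, which gives the first claim. The second follows because the sampling probabilities in round $t$ sum to at most $W^t(E_t)\le2R_t\kappa_t$. □

The other two lemmas hold in every execution. They concern the normalized error $\sigma_t=|E_t|/\kappa_t$, which starts at $\sigma_1=err_1$.

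**Lemma 2.** *If $h_{t+1}\neq h^*$, then $\sigma_{t+1}\le(\alpha+2/R_t)\,\sigma_t$.*

*Proof.* Every $x\in E_t$ has $W_x^t\ge R_t/\sigma_t$, and $W^t(E_{t+1})\le\kappa_{t+1}$. Hence $|E_t\cap E_{t+1}|\le\kappa_{t+1}\sigma_t/R_t$. Substitute this in (1) and divide by $\kappa_{t+1}\ge\kappa_t$. □

**Lemma 3.** *Let $\alpha\ge1$, and suppose that none of $h_1,\dots,h_T$ is $h^*$. Put $\bar R=\max_{t\le T}R_t$, assume $\bar R>1$, and let*
$$\Lambda_t=\ln(err_1\bar R)+\sum_{s<t}\ln(\alpha+2/R_s).$$
*Then $\sum_{t\le T}(\ln R_t)/\Lambda_t\le k$.*

*Proof.* Take a member $x$ of a smallest teaching set, and let $t_1<\dots<t_q\le T$ be the rounds with $x\in E_t$. We claim that these rounds contribute at most 1 to the sum.

If $q\ge2$, then $x$ was not sent in round $t_{q-1}$, so
$$1>W_x^{t_{q-1}}\ge R_{t_1}\cdots R_{t_{q-1}}/\sigma_{t_1}.$$
By Lemma 2, $\sum_{j\le q}\ln R_{t_j}\le\ln\sigma_{t_1}+\ln\bar R\le\Lambda_{t_1}$. The bound $\sum_{j\le q}\ln R_{t_j}\le\Lambda_{t_1}$ is immediate when $q=1$. Since $\Lambda_t$ is increasing, the claim follows. Every $E_t$ contains one of the at most $k$ members of the teaching set, which proves the lemma. □

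### 2.2 Choosing the Rates

*Proof of Theorem 2.* (a) Let $\delta=1-\alpha$ and $R_t=4/\delta$. By Lemma 2, $\sigma_t\le D(1-\delta/2)^{t-1}$. Since $|E_t|\le\kappa^*\sigma_t$, the algorithm stops almost surely. The first $t_0=\lceil2\delta^{-1}\ln D\rceil$ rounds cost $O(t_0\delta^{-1}\log n)$ in expectation. The later rounds cost at most $\sum_{t>t_0}|E_t|\le2\kappa^*/\delta$.

(b) We may take $\alpha=1$. Use the constant rate $R=8k/\ln(k+1)$. Then $R\ge\sqrt{k+1}$, so $R\ln R\ge4k$. Lemma 3 gives
$$T\ln R\le k\ln(DR)+2kT/R\le k\ln(DR)+\tfrac12T\ln R.$$
Thus $T\le2k\ln(DR)/\ln R$, and Lemma 1 gives the result.

(c) Here the rates decrease. Put
$$a=\ln\alpha,\qquad b=\sqrt{2ak+5+4/a},\qquad y_t=\ln D+b+a(t-1),\qquad\mu=e^by_1,$$
and let $R_t=\max\{1,\mu/y_t\}$. Let $T$ be the last index with $y_T\le\mu$, and suppose that none of $h_1,\dots,h_T$ is $h^*$. For $t\le T$,
$$\Lambda_t\le y_t+\frac{2(t-1)}{R_t}\le y_t\Big(1+\frac2{aR_t}\Big),\qquad\text{so}\qquad\frac1{\Lambda_t}\ge\frac1{y_t}-\frac2{a\mu}.$$
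Comparing sums of decreasing functions with integrals gives
$$\sum_{t\le T}\frac{\ln R_t}{y_t}\ge\frac1a\int_{y_1}^\mu\frac{\ln(\mu/y)}y\,dy=\frac{b^2}{2a},\qquad\sum_{t\le T}\ln R_t\le b+\frac\mu a\le\mu\Big(1+\frac1a\Big).$$
Hence $\sum_{t\le T}(\ln R_t)/\Lambda_t\ge(b^2-4-4/a)/(2a)>k$, contradicting Lemma 3. So the algorithm stops by round $T$. Finally, $\sum_{t\le T}R_t\le e^b(1+by_1/a)$ and $b=\sqrt{2ak}+O_\alpha(1)$, so Lemma 1 gives the result. □

These bounds also hold with probability $1-2/n$. Let $r_t$ be the size of batch $t$, and let $P_t\le2R_t\kappa_t$ be the sum of its sampling probabilities. Then $\exp\sum_{s\le t}(r_s-2P_s)$ is a supermartingale. So with probability at least $1-2/n$, we have both $\kappa^*\le2\ln n$ and $\sum_{s\le t}r_s\le2\sum_{s\le t}P_s+\ln n$ for all $t$.

**Making the algorithm agnostic to $\alpha$ and $k$.** One schedule works for all Learners. It uses only $err_1$, which the Teacher observes.

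**Theorem 3.** *Let $\nu=1+\ln err_1$ and $R_t=1+t/\nu$, and write $\Phi=\Phi_\alpha(k)$. The expected cost of $\mathcal A_{\rm rate}$ is $O(\Phi\log^2(2\Phi)\log n\log D)$ if $\alpha\le1$, and $O_\alpha(\Phi^2\log n\log D)$ if $\alpha>1$.*

*Proof.* The first $\nu x$ rounds cost $O(\nu(1+x)^2\log n)$ in expectation. Also, $\sum_{s\le t}2/R_s\le2\nu\ln(1+t/\nu)$.

If $\alpha=1-\delta<1$, Lemma 2 gives $\ln\sigma_t\le\nu-\delta t+2\nu\ln(1+t/\nu)$. This is at most $-\delta t/2$ after $O(\nu\delta^{-1}\ln(2/\delta))$ rounds. As in part (a), the cost is $O(\nu\delta^{-2}\ln^2(2/\delta)\log n)$.

Now let $a=\ln\alpha\ge0$. Suppose that $T=\nu x$ rounds pass without $h^*$, and put $u=\ln(1+x)$. In Lemma 3 we have $\Lambda_t\le\nu(1+3u)+a(t-1)$.

If $a=0$, then $\sum_{t\le T}\ln R_t\ge Tu/2$ gives $xu\le2k(1+3u)$, so $x\le8k$. The cost is therefore $O(\nu k^2\log n)$ for every $\alpha\le1$. Together with the preceding bound, this proves the first claim.

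If $a>0$, put $y_0=(1+3u)/a$. Lemma 3 gives
$$ak\ge\int_0^x\frac{\ln(1+y)}{y+y_0}\,dy\ge\frac{u^2}2-\int_0^\infty\frac{y_0\ln(1+y)}{(1+y)(1+y+y_0)}\,dy=\frac{u^2}2-O(\ln^2(2+y_0)).$$
Thus $u\le\sqrt{2ak}+O_\alpha(1)$, which proves the second claim. □

## 3 Lower Bounds

In this section the labels are binary and $h^*\equiv0$. We identify a hypothesis with its set of errors, so $h^*=\emptyset$. We assume the condition of Theorem 1 with $C$ sufficiently large, which in particular forces $n$ and $D$ to be large. Put
$$K=\lfloor(\ln n)/20\rfloor,\qquad\lambda=\ln D.$$
Each proof fixes a budget $B$ of at most the order claimed in Theorem 1, so we may assume
$$B\le\min\{n,D\}^{1/1000}.\tag2$$
We interrupt the Teacher just before a batch that would bring its total above $B$.

### 3.1 Hiding a Single Example

The factor $\log n\log D$ is needed even when the Learner always moves to a nearest hypothesis and one example would teach it.

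**Theorem 4.** $\mathrm{cost}_0(1,n,D)=\Omega(\log n\log D)$.

The proof uses a random gadget, on which the later proofs also rely. A *gadget* with *capacity* $I>0$ has a set $U$ of $M$ points. One point, the *key* $x^*$, is chosen uniformly. Independently, each $y\in U$ receives a *type*, which consists of the following independent variables:

- a depth, with $\Pr(\mathrm{depth}(y)\ge j)=2^{-j}$ for integers $j\ge0$;
- colours $c_0(y),c_1(y),\dots$, each uniform in $[8K]$.

Let $U_j$ be the set of points of depth at least $j$, and let $L=\lfloor I/\ln2\rfloor$. A *label* is a pair $(j,A)$ with *level* $0\le j\le L$ and $A\subseteq[8K]$, $|A|\le K$. There are at most $(L+1)2^{8K}$ labels. Each defines a set
$$G_{j,A}=\{x^*\}\cup\{y\in U_j:c_j(y)\notin A\}.$$
For a set $S$ of sent points, let $A_j(S)=c_j(S\cap U_j)$, and let $j(S)$ be the least $j$ with $|A_j(S)|\le K$. If $j(S)\le L$, let $G(S)$ be the set with label $(j(S),A_{j(S)}(S))$. It avoids $S$ unless $x^*\in S$.

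A *player* interacts with the gadget starting from $S=\emptyset$. In each round it sees $G(S)$ and its label. It then quits or adds a nonempty batch to $S$, possibly including points outside $U$. After $T$ rounds with $N$ points in total, the gadget is *exhausted*, and the interaction ends, if
$$f(T,N):=T\ln\Big(1+\frac{48N}{KT}\Big)>I.$$
The function $f$ is increasing in both arguments and satisfies $f(T,N)\le48N/K$. It is concave and homogeneous of degree one, hence superadditive.

The gadget *breaks* if the key is sent, or if $j(S)>L$ when a new round is due.

**Lemma 4.** *Against a player that sends at most $B$ points, the gadget breaks with probability at most $Be^{-K/12}+2Be^I/M$.*

*Proof.* We keep a counter $J$, initially 0, and divide the rounds into epochs. An epoch closes as soon as the number $N'$ of points sent in it exceeds $K/2$. At that moment $J$ increases by $\lceil\log_2(8N'/K)\rceil$. There is an *overflow* if $|S\cap U_J|>K/2$ just after the increase. We stop the interaction at the first overflow, or when the key is sent.

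*The level.* Before the stop, $|S\cap U_J|\le K$ at the start of every round, so $j(S)\le J$. Suppose that $T\ge1$ rounds have been completed without exhaustion, with batch sizes $r_t$ summing to $N$. Put $z=16N/(KT)$. A closed epoch adds at most $\log_2(16N'/K)$ to $J$, so
$$J\le\sum_{t\le T}\log_2(1+16r_t/K)\le T\log_2(1+z).$$
Since $(1+z)\min\{1+z,2\}\le1+3z$, we get
$$J+\min\{J,T\}\le T\log_2(1+3z)\le I/\ln2.\tag3$$
For $T=0$ the left side is 0. Hence $j(S)\le L$ in every round before the stop.

*Overflows.* Fix a value $J$. Condition on the player's coins, the key, all colours, and $U_0,\dots,U_J$. These determine whether an epoch with counter $J$ closes before the stop. If one does, they also determine $S$ and $N'$ at that moment, and $|S\cap U_J|\le K/2+N'\le2N'$.

Each point of $S\cap U_J$ reaches the new depth independently, with probability at most $K/(8N')$. The expected number that do is at most $K/4$. By the Chernoff bound, an overflow has conditional probability at most $e^{-K/12}$. At most $B$ epochs close, which gives the first term of the lemma.

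*The key.* Consider also the *keyless* interaction. It uses the same types and the same rules for exhaustion and overflow, but $x^*$ plays no role and is not added to the sets. The player quits on any view that cannot occur with a key.

Fix $y\in U$, the player's coins, and the types of all other points. Up to and including the batch that sends $y$, the run with key $y$ does not depend on the type of $y$. Suppose that this run sends $y$ in round $T+1$. The labels shown have at most $1+\min\{J,T\}$ distinct levels, all at most $J$. Within a level, their colour sets form an increasing chain. By (3), a random type puts $y$ in the keyless versions of all these sets with probability at least
$$2^{-J}(7/8)^{1+\min\{J,T\}}\ge e^{-I}/2.$$
When it does, the keyless run is identical and also sends $y$. Therefore
$$\Pr(y\text{ is sent}\mid x^*=y)\le2e^I\Pr(y\text{ is sent in the keyless run}).$$
The probabilities on the right sum to at most $B$ over $y\in U$. Averaging over $y$ gives the second term. □

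*Proof of Theorem 4.* Take a gadget with $M=D$ and $I=\lambda/2$, and put $B=KI/48$. This budget cannot exhaust the gadget. Let $\mathcal X=U$, and let $\mathcal H$ consist of $\emptyset$ and all the sets $G_{j,A}$. Then $|\mathcal H|\le n$, and $\{x^*\}$ is a teaching set. The Learner starts at $G_{0,\emptyset}=U$.

Put $\mu_i=(D-1)2^{-i}$. Call the gadget *regular* if the following counts of non-key points are all within a factor $1\pm0.01$ of their means:

- the points of $U_i$ with a given colour $c_i$, for $i\le L$, with mean $\mu_i/(8K)$;
- the points of $U_i$ with given colours $c_j$ and $c_i$, for $j<i\le L$, with mean $\mu_i/(8K)^2$.

There are at most $D$ such counts, each with mean at least $D^{1/3}$. By the Chernoff bound, the gadget is regular with probability at least $0.9$.

We claim that in a regular, unbroken gadget, $G(S)$ is the unique nearest consistent hypothesis to the previous hypothesis $h=G(S')=G_{j,A}$, where $S'\subseteq S$. A nearest hypothesis $g$ maximizes the score $|g\cap h|-|g\setminus h|$. The target has score 0. The key adds 1 to every other score, and we ignore it.

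Let $i=j(S)\ge j$. No hypothesis of level less than $i$ is consistent. Those of level $i$ are consistent exactly when their colour set contains $A_i(S)$.

Consider a colour class of $U_i$ under $c_i$ whose colour is not in $A_i(S)$. If $i=j$, the class lies inside $h$ and contributes at least $0.99\mu_i/(8K)$ to the score. If $i>j$, it contributes at least
$$\Big(0.99\cdot\frac78-1.01\cdot\frac18\Big)\frac{\mu_i}{8K}=0.74\,\frac{\mu_i}{8K}.$$
So $G(S)$ is the unique best choice in level $i$, and its score is at least $\frac78\cdot0.74\mu_i>0.6\mu_i$. A hypothesis of a deeper level has at most $0.505\mu_i$ non-key points. This proves the claim.

By Lemma 4 and (2), with probability at least $1/2$ the gadget is regular and does not break. In that event $B$ examples do not bring the Learner to $h^*$. Hence, for some fixed outcome of the gadget, the expected cost is at least $B/2$. □

### 3.2 Combining Gadgets

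We now let the Learner use several gadgets in succession. While the Teacher searches one gadget, the Learner increases its error, which makes room for a larger gadget next. We pad the hypotheses so that $h^*$ is always a nearest choice. Then (1) is the only constraint that smoothness imposes.

From now on, a gadget of capacity $I$ has $M=\lceil e^ID^{1/8}\rceil$ points. Take finitely many independent gadgets on disjoint sets, divided into at most $k$ *groups*, and a finite set of *extra points*. A *blueprint* consists of:

- a round number $t\le B+1$;
- a gadget and one of its labels;
- a set $Q$ of extra points;
- an integer size $s\ge2(M+|Q|)$, where $M$ is the number of points of that gadget.

A *script* has a fixed list of fewer than $n$ blueprints. In round $t$ it selects a blueprint with round number $t$, according to these rules.

1. It uses gadgets one after another, at most one from each group. Each is used until it is exhausted, with the labels prescribed in Section 3.1. Rounds and examples are counted from that gadget's first use.
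2. The choice of the gadget, of $Q_t$ and of $s_t$ depends only on the earlier batches. The set $Q_t$ contains no sent point.
3. The sizes satisfy $s_1=D$ and $s_{t+1}\le\alpha s_t+2|Q_t\cap Q_{t+1}|$.

The script *lasts* if, as long as no gadget breaks, it can follow these rules against every sequence of nonempty batches of total size at most $B$. Here a batch may contain an extra point only if that point has already appeared in some $Q_t$.

**Lemma 5.** *If some script lasts, then $\mathrm{cost}_\alpha(k,n,D)\ge B/2$.*

*Proof.* Give each blueprint its own pool of $s$ new points. Its hypothesis consists of $G_{j,A}$, the set $Q$, and the initial segment of the pool that brings the size to $s$. Let $\Omega$ be the set of all gadget, extra and pool points. Identify the keys within each group, and embed the result in a large set $\mathcal X$ by a uniformly random injection. Together with $\emptyset$, this gives a class with $|\mathcal H|\le n$ and $\mathcal{TS}\le k$.

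At least half of every nonempty hypothesis $g$ belongs to no other hypothesis. So for all $g\neq h$ in the class,
$$d(g,h)=|h|+|g|-2|g\cap h|\ge|h|=d(\emptyset,h).$$
If a batch does not meet the current hypothesis $h$, the Learner must repeat $h$, and we merge that batch with the next one. After a batch that meets $h$, the minimum distance to a consistent hypothesis is exactly $|h|$. A move to a consistent $g$ is then allowed whenever $|g|\le\alpha|h|+2|g\cap h|$.

Our Learner follows the script as long as the script supplies a consistent hypothesis obeying the rules, and otherwise moves to $\emptyset$. By rule 3 it is $\alpha$-smooth.

Compare this with an ideal experiment in which a point of $\Omega$ receives its name in $\mathcal X$ only when it is first shown. The name is uniform among the elements not yet used as names and not yet sent. A sent element that is not yet a name counts as a point outside $\Omega$.

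For each outcome of the gadgets, the two experiments can be coupled to agree until the Teacher sends the image of a point that has not been shown. The identification of keys has no effect on this, since at most one gadget from each group is shown. The coupling fails with probability at most $B|\Omega|/(|\mathcal X|-|\Omega|-B)$, which is below $1/4$ for large $\mathcal X$.

In the ideal experiment, a gadget is independent of the past when it is first used, and none of its points has been sent. While it is in use, the Teacher's view depends on it only through $G(S)$ and the label. Thus Lemma 4 applies. At most $B+1$ gadgets are used, so by (2) the probability that any of them breaks is at most
$$(B+1)\big(Be^{-K/12}+2BD^{-1/8}\big)\le1/4.$$
If none breaks, every scripted hypothesis is consistent, because its pool has not been shown before. So with probability at least $1/2$ the cost exceeds $B$. It remains to fix an outcome of the gadgets and of the injection. □

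### 3.3 The Case $\alpha\le1$

For $\alpha\le1$ the Learner can increase its error only by keeping some old errors. After a batch of $qK$ examples, our Learner keeps a fraction of order $1/q$ of them.

**Theorem 5.** *Let $\alpha\le1$. Let $\rho\ge e^{48}$ be an integer with $\rho\le\min\{1/(1-\alpha),\,k/\ln(k+1)\}$. Then $\mathrm{cost}_\alpha(k,n,D)=\Omega(\rho^2\log n\log D)$.*

*Proof.* The assumptions give $\alpha\ge1-1/\rho$ and $k\ge\rho\ln\rho$. Put $\varepsilon=1/320$ and $B=\varepsilon^3\rho^2K\lambda$. We construct a script that lasts.

*Sizes.* Let $r_t$ be the size of batch $t$, and let $q_t=\lceil r_t/K\rceil$. Define
$$z_1=0,\qquad z_{t+1}=z_t+\Big\lfloor\frac\rho{20q_t}\Big\rfloor-2,\qquad\hat s_t=De^{z_t/\rho},\qquad s_t=\lfloor\hat s_t\rfloor.$$
In round $t$, the quantity $\ln\hat s$ changes by at least $1/(20q_t)-3/\rho$, and also by at least $-2/\rho$. It can decrease only if $q_t>\rho/40$, which requires $r_t\ge K\rho/80$. So
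$$\text{the decreases of }\ln\hat s\text{ add up to at most }\frac{80B}{K\rho}\cdot\frac2\rho\le\frac\lambda2.\tag4$$
In particular, $\hat s_t\ge\sqrt D$ and $-\rho\lambda/2\le z_t\le\rho B$.

*Extra points.* For each $t\le B+1$ and each integer $z$ in this range, create a region $V_{t,z}$ of $\lfloor De^{z/\rho}/8\rfloor$ new points. For each $q\le\rho$, fix $2qK$ disjoint blocks of size $\lfloor|V_{t,z}|/(2qK)\rfloor$ in the region, arranged in $q$ rows of $2K$ blocks. A *remnant* of the region is either empty or a union of $K$ blocks from one row. A region has at most $1+\rho^24^K$ remnants.

Let $Q_1=V_{1,0}$. Let $Q_{t+1}$ be the union of $V_{t+1,z_{t+1}}$ and a remnant of $V_{t,z_t}$, chosen as follows. If $q_t>\rho$, take the empty remnant. Otherwise, note that $V_{t,z_t}$ was first shown in round $t$, so at most $q_tK$ of its points have been sent. One of the $q_t$ rows therefore has $K$ untouched blocks, and we take their union. Its size is at least
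$$\hat s_t/(16q_t)-2K\ge\hat s_t/(20q_t).$$

Rule 2 holds by construction. For rule 3, observe that $e^{-2/\rho}\hat s_t\le(1-1/\rho)(\hat s_t-1)\le\alpha s_t$. This settles the case $q_t>\rho$. If $q_t\le\rho$, then
$$s_{t+1}\le e^{-2/\rho}\hat s_t\Big(1+\frac1{10q_t}\Big)\le\alpha s_t+2|Q_t\cap Q_{t+1}|.$$
Finally, $|Q_{t+1}|\le\hat s_{t+1}/8+\hat s_t/16\le\hat s_{t+1}/4$. So a gadget fits in the blueprint of round $t$ whenever $M\le\hat s_t/8$.

*Gadgets.* For $\ell\ge0$ put
$$u_\ell=\varepsilon^2\rho\,2^{-\ell},\qquad\tau_\ell=\varepsilon\rho\lambda\,2^\ell,\qquad I_\ell=4^\ell\lambda/8,$$
so that $B=Ku_\ell\tau_\ell$. Let $\ell^*\le\log_2\rho$ be the first index with $u_\ell<1$.

The script proceeds in stages $\ell=0,\dots,\ell^*$. Stage $\ell$ uses $\lceil\tau_\ell\ln\rho/I_\ell\rceil$ gadgets of capacity $I_\ell$, each forming its own group. The total number of groups is at most $16\varepsilon\rho\ln\rho+\ell^*+1\le k$.

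Suppose that stage $\ell$ is completed in $T$ rounds. Superadditivity gives $f(T,B)>\tau_\ell\ln\rho$. For $\ell=\ell^*$ this is impossible, since $f(T,B)\le48B/K<48\tau_{\ell^*}$. So the script never runs out of gadgets.

For $\ell<\ell^*$ we have $f(\tau_\ell,B)=\tau_\ell\ln(1+48u_\ell)\le\tau_\ell\ln\rho$, and therefore $T>\tau_\ell$. The average of $q_t$ over the stage is then at most $1+u_\ell\le2u_\ell$. By convexity, the net increase of $\ln\hat s$ over the stage is at least
$$T\Big(\frac1{40u_\ell}-\frac3\rho\Big)\ge\frac{\tau_\ell}{80u_\ell}=4^{\ell+1}\lambda.$$
Thus every stage $\ell$ starts with $\ln\hat s\ge4^\ell\lambda$. By (4), it has $\ln\hat s\ge4^\ell\lambda/2$ throughout. Its gadgets fit, because $M\le2\exp(4^\ell\lambda/4)\le2\sqrt{\hat s}\le\hat s/8$.

*Counting blueprints.* A blueprint is determined by $t$, $z_{t-1}$, $z_t$, a gadget, a label and a remnant. Since $I_{\ell^*}\le\rho^2\lambda$, there are at most $(\rho K\lambda)^{O(1)}2^{10K}$ blueprints. As $2^{10K}\le n^{0.35}$, this is less than $n$ for large $C$. Lemma 5 completes the proof. □

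### 3.4 The Case $\alpha>1$

Now the Learner can multiply its error by $\alpha$ in every round, whatever the Teacher does.

**Theorem 6.** *For $\alpha>1$, $\ \mathrm{cost}_\alpha(k,n,D)=\Omega_\alpha\big(\sqrt k\,e^{\sqrt{2k\ln\alpha}}\log n\log D\big)$.*

*Proof.* Put $a=\ln\alpha$ and $b=\sqrt{2ak}-a-3/2$. If $b<0$, then $k=O_\alpha(1)$ and Theorem 4 suffices. Otherwise let
$$\mu=e^b\lambda/2,\qquad B=\frac{K\mu}{150}\sqrt{\frac k{2a}}.$$

*The script.* Take $Q_t=\emptyset$, $s_1=D$ and $s_{t+1}=\lfloor\alpha s_t\rfloor$. By induction,
$$s_t\ge\alpha^{t-1}\Big(D-\frac1{\alpha-1}\Big)+\frac1{\alpha-1}\ge\alpha^{t-1}D/2.$$
For each $i\le k$ and $t\le B+1$, group $i$ contains a gadget $(i,t)$ of capacity $\lambda/2+a(t-1)$. It has $\lceil D^{5/8}\alpha^{t-1}\rceil\le s_t/2$ points, so it fits in round $t$ and in all later rounds.

If the $i$-th gadget is due to start in round $t$, the script uses gadget $(i,t)$. The number of blueprints is $(kB\lambda(1+a))^{O(1)}2^{8K}<n$. It remains to show that fewer than $k$ gadgets are exhausted.

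*A potential.* To a gadget of capacity $I$ associate $w=\ln(\mu/I)$. The first gadget has $w=b$. Define the nonnegative, nondecreasing function
$$\Psi(w)=\frac{v^2+v}{2a},\qquad\text{where }v=\max\{w,0\}+a.$$
Suppose that a gadget is exhausted after $T$ rounds and $N$ examples. The next capacity is $I+aT$, which corresponds to $w'=w-\ln(1+aT/I)$. We claim that
$$1\le\Psi(w)-\Psi(w')+\frac{48eN}{K\mu}.\tag5$$

If $w<1$, then $\mu/e<I<f(T,N)\le48N/K$, so the last term alone is at least 1.

Let $w\ge1$, and put $\theta=\min\{1,Tw/I\}$. The tangent bound $\ln(1+z)\le w+ze^{-w}$ gives
$$I<f(T,N)\le Tw+\frac{48NI}{K\mu},\qquad\text{so}\qquad1\le\theta+\frac{48N}{K\mu}.$$
Moreover, $w-w'\ge\ln(1+\theta a/w)\ge\Delta$, where $\Delta=\theta a/v\le1$. Since $w-\Delta\ge0$,
$$\Psi(w)-\Psi(w')\ge\frac{2v\Delta-\Delta^2+\Delta}{2a}\ge\frac{v\Delta}a=\theta.$$
This proves (5).

Sum (5) over the exhausted gadgets. Since $48e<150$, their number is at most
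$$\Psi(b)+\frac{48eB}{K\mu}<\frac{(\sqrt{2ak}-1)^2}{2a}+\sqrt{\frac k{2a}}\le k,$$
where the last step uses $\sqrt{2ak}\ge1$. So the script lasts, and Lemma 5 applies. □

### 3.5 Wrapping Up

*Proof of Theorem 1.* For $\alpha\le1$, the upper bound is Theorem 2(a) or 2(b), according to which term attains the minimum in $\Phi_\alpha(k)$. In the second case $k\le\Phi_\alpha(k)\le D$, so $\log(kD)=O(\log D)$.

For the lower bound, let $\rho=\lfloor\sqrt{\Phi_\alpha(k)}\rfloor$. If $\rho\ge e^{48}$, apply Theorem 5. Otherwise apply Theorem 4, noting that $\mathrm{cost}_\alpha(k,n,D)$ is nondecreasing in $\alpha$ and $k$.

For $\alpha>1$, the condition $D\ge\Phi_\alpha(k)$ gives $\sqrt k=O_\alpha(\log D)$. Theorems 2(c) and 6 then match. □
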